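# An Inversion-Free Derivation of the Mixed-Resolution LMMSE Estimator for the Linear Gaussian Orthonormal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Combining analog and 1-bit measurements lets a receiver trade accuracy against power. For the linear Gaussian orthonormal (LGO) model, Berman and Routtenberg obtained the linear minimum mean-squared error (LMMSE) estimator and its mean-squared error (MSE) in closed form by inverting the covariance matrix of all the data. In this model the parameter is white Gaussian, the measurement blocks are scaled unitary matrices, and all quantized blocks use the same matrix. We give a short, self-contained proof of their theorem in which no matrix is inverted. Two moment identities, both proved here, reduce the orthogonality principle to two scalar linear equations. Their solution gives both the estimator and the MSE. The proof also covers noise-free measurements, for which the covariance matrix may be singular.

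## I. Introduction

Coarse quantization saves power and bandwidth in sensor networks and multiple-input multiple-output (MIMO) receivers, at a cost in estimation accuracy. A mixed-resolution system recovers part of this loss by keeping some measurements at high resolution. Deciding how many to keep calls for an explicit formula for the estimation error.

For purely 1-bit data, Li et al. [2] derived the LMMSE channel estimator from the Bussgang theorem and the arcsine law. Its relation to the conditional mean is studied in [3], [4].

For mixed-resolution data, Pirzadeh and Swindlehurst [5, Theorem 2] considered one analog pilot block and several 1-bit blocks. Their estimator is a weighted sum of two matched-filter outputs, and their inverse error variance is a sum of prior, analog, and 1-bit terms. Berman and Routtenberg [1, Theorem 1] found the exact LMMSE estimator and MSE for the LGO model, with any number of blocks of each type. Later work on this model treats linear and partially linear estimators [6] and performance bounds [7].

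The proof in [1] assembles the full data covariance, applies the Woodbury identity to its analog block, forms a Schur complement, and applies the Woodbury identity again. It then builds the four blocks of the inverse and substitutes them into the estimator and into a trace formula. This is the only complete proof of the theorem that we have seen, and it is our point of comparison. The full text of [6] was not available to us.

In this work, all of that matrix algebra is replaced by two linear equations in two scalar unknowns. The reason is that one needs only the action of the 1-bit covariance on the columns of the measurement matrix, and this action is multiplication by a scalar. The ingredients are classical. The same kind of invariance characterizes when least squares is the best linear unbiased estimator [8]. Our two moment computations are cases of the formulas of Bussgang [9] and Sheppard [10], and we prove the second by the familiar angle argument used, for example, in [11]. Our contribution is the shorter proof, while the theorem belongs to [1].

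Section II describes the model. Section III states the theorem and a consequence for resource allocation, Section IV examines special cases, and Section V concludes. Appendices A and B contain the entire proof of the theorem.

*Notation:* Vectors and matrices are set in bold. We write $(\cdot)^*$, $(\cdot)^T$, and $(\cdot)^H$ for conjugation, transposition, and their composition, and $\otimes$ for the Kronecker product. The identity matrix is $\mathbf I$ and the all-ones vector is $\mathbf 1$. For zero-mean vectors, $\mathbf C_{\mathbf u\mathbf v}=\mathrm E[\mathbf u\mathbf v^H]$ and $\mathbf C_{\mathbf u}=\mathbf C_{\mathbf u\mathbf u}$. Circularly symmetric complex Gaussian laws are written $\mathcal{CN}$. With $\operatorname{sgn}0=1$, the quantizer acts entrywise by

$$
\mathcal Q(z)=\tfrac{1}{\sqrt2}\big(\operatorname{sgn}\operatorname{Re}z+j\operatorname{sgn}\operatorname{Im}z\big).
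$$

## II. System Model

Subsection II-A specifies the data, and Subsection II-B recalls the optimality test that we use.

### A. Mixed-Resolution Measurements

A zero-mean complex Gaussian vector $\boldsymbol\theta\in\mathbb C^M$ is observed through

$$
\mathbf x_a=\mathbf H\boldsymbol\theta+\mathbf w_a,\qquad
\mathbf x_q=\mathcal Q(\mathbf y),\qquad
\mathbf y=\mathbf G\boldsymbol\theta+\mathbf w_q. \tag{1}
$$

The matrices $\mathbf H$ and $\mathbf G$ are known. The noises $\mathbf w_a\sim\mathcal{CN}(\mathbf 0,\sigma_a^2\mathbf I)$ and $\mathbf w_q\sim\mathcal{CN}(\mathbf 0,\sigma_q^2\mathbf I)$ and the parameter $\boldsymbol\theta$ are mutually independent. The data vector is $\mathbf x=[\mathbf x_a^T\ \mathbf x_q^T]^T$.

### B. LMMSE Estimation

The LMMSE estimator minimizes $\mathrm E\|\boldsymbol\theta-\mathbf A\mathbf x\|^2$ over all matrices $\mathbf A$. Suppose that the error $\mathbf e=\boldsymbol\theta-\mathbf A\mathbf x$ satisfies $\mathbf C_{\mathbf e\mathbf x}=\mathbf 0$. Then, for every matrix $\mathbf B$,

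$$
\mathrm E\|\boldsymbol\theta-\mathbf B\mathbf x\|^2=\mathrm E\|\mathbf e\|^2+\mathrm E\|(\mathbf A-\mathbf B)\mathbf x\|^2 .
$$

Hence $\mathbf A\mathbf x$ is the LMMSE estimator, and it is unique almost surely. Since $\mathbf C_{\mathbf e}=\mathbf C_{\mathbf e\boldsymbol\theta}-\mathbf C_{\mathbf e\mathbf x}\mathbf A^H$, its MSE is

$$
\mathrm{MSE}=\operatorname{trace}(\mathbf C_{\mathbf e\boldsymbol\theta}). \tag{2}
$$

This is the standard orthogonality principle. When $\mathbf C_{\mathbf x}$ is nonsingular, the condition $\mathbf C_{\mathbf e\mathbf x}=\mathbf 0$ says that $\mathbf A=\mathbf C_{\boldsymbol\theta\mathbf x}\mathbf C_{\mathbf x}^{-1}$, which is the form used in [1].

## III. Estimation for the Orthonormal Measurement Model

Subsection III-A states the theorem, and Subsection III-B applies it to resource allocation.

### A. The LGO Model and Its LMMSE Estimator

The LGO model of [1] adds three assumptions to (1).

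- **A.1)** $\boldsymbol\theta\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$.
- **A.2)** $\mathbf H$ is a stack of $n_a$ matrices $\mathbf H_i\in\mathbb C^{M\times M}$ with $\mathbf H_i^H\mathbf H_i=\rho_a\mathbf I_M$, where $\rho_a>0$.
- **A.3)** $\mathbf G=\mathbf 1_{n_q}\otimes\mathbf G_1$, where $\mathbf G_1\in\mathbb C^{M\times M}$, $\mathbf G_1^H\mathbf G_1=\rho_q\mathbf I_M$, and $\rho_q>0$.

We allow $n_a,n_q\ge0$ and $\sigma_a^2,\sigma_q^2\ge0$. If one type of measurement is absent, its noise variance has no effect on the data, and we take that variance to be positive so that the formulas below are defined.

**Theorem 1** (Berman and Routtenberg [1]). *Under A.1–A.3, let*

$$
r=\frac{\rho_q}{\rho_q+\sigma_q^2},\qquad
\alpha=\frac2\pi\arccos r,\qquad
S=\rho_an_a+\sigma_a^2,
$$

$$
\beta(n_a)=\frac{2\arcsin r}{\pi\rho_q}-\frac{2\rho_an_a}{\pi(\rho_q+\sigma_q^2)S},\qquad
D=\alpha+\beta(n_a)\rho_qn_q .
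$$

*Then the LMMSE estimator of $\boldsymbol\theta$ from $\mathbf x$ and its MSE are*

$$
\hat{\boldsymbol\theta}=\left(\frac1S-\frac{2\rho_qn_q\sigma_a^2}{\pi(\rho_q+\sigma_q^2)DS^2}\right)\mathbf H^H\mathbf x_a
+\sqrt{\frac{2}{\pi(\rho_q+\sigma_q^2)}}\,\frac{\sigma_a^2}{DS}\,\mathbf G^H\mathbf x_q, \tag{3}
$$

$$
\mathrm{MSE}=M-M\left(\frac{\rho_an_a}{S}+\frac{2\rho_qn_q\sigma_a^4}{\pi(\rho_q+\sigma_q^2)DS^2}\right). \tag{4}
$$

*Proof:* See Appendix B, which uses the two identities established in Appendix A.

### B. Resource Allocation

The two scalar equations behind Theorem 1 also separate the contributions of the two measurement types.

**Proposition 1.** *Under A.1–A.3, with $\sigma_a^2,\sigma_q^2>0$,*

$$
\frac{M}{\mathrm{MSE}}=1+\frac{\rho_an_a}{\sigma_a^2}+\frac{r\,n_q}{\arccos r+n_q(\arcsin r-r)}. \tag{5}
$$

*Proof:* See Appendix C.

Since $\arccos r>0$ and $\arcsin r>r$, the last term increases with $n_q$. For each $n_a$, it is therefore optimal to spend the remaining power on 1-bit blocks, as in [1, Proposition 1]. The variance $\sigma_a^2$ appears only in the middle term. Thus, independent white Gaussian dither on the analog data alone cannot lower the MSE, a fact stated without proof in [1, Section III-D].

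An additive form like (5) already appears in [5, Eqs. (33)–(34)] for one analog block. The 1-bit term there agrees with ours for $n_q=1$. It differs for $n_q\ge2$, because [5, Eq. (25)] normalizes the correlation between blocks by the noise-free variance.

## IV. Special Cases

We check the theorem in the smallest mixed case and then consider singular covariance matrices.

### A. A Scalar Parameter

Let $M=n_a=n_q=1$, $\mathbf H=\mathbf G=1$, and $\sigma_a^2=\sigma_q^2=1$. Then $S=2$ and $D=1-1/(2\pi)$. Both (4) and (5) give $\mathrm{MSE}=(\pi-1)/(2\pi-1)$. The same value results from evaluating $1-\mathbf C_{\theta\mathbf x}\mathbf C_{\mathbf x}^{-1}\mathbf C_{\theta\mathbf x}^H$ directly, with

$$
\mathbf C_{\mathbf x}=\begin{bmatrix}2&\pi^{-1/2}\\ \pi^{-1/2}&1\end{bmatrix},\qquad
\mathbf C_{\theta\mathbf x}=\begin{bmatrix}1&\pi^{-1/2}\end{bmatrix}.
$$

### B. Noise-Free Measurements

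The inverse computed in [1] contains the factors $1/\sigma_a^2$ and $1/\alpha$, and noise-free data are treated there as limits. Our proof of Theorem 1 divides by neither quantity.

If $\sigma_a^2=0$ and $n_a\ge1$, the theorem gives $\hat{\boldsymbol\theta}=\mathbf H^H\mathbf x_a/(\rho_an_a)=\boldsymbol\theta$. If $\sigma_q^2=0$ and $n_q\ge1$, all quantized blocks coincide, so $\mathbf C_{\mathbf x}$ is singular for $n_q\ge2$. The theorem still applies and gives

$$
\mathrm{MSE}=M\left(\frac{\sigma_a^2}{S}-\frac{2\sigma_a^4}{\pi S^2-2\rho_an_aS}\right).
$$

This equals the limit found in [1, Eq. (30)].

## V. Conclusion

Under the LGO model, the error of a weighted sum of two matched-filter outputs is orthogonal to all the data once the weights satisfy two scalar equations. Solving these equations proves the theorem of [1] in full, with no matrix inversion. The MSE needs no separate matrix calculation, since it is $M\sigma_a^2$ times the analog weight.

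## Appendix A: Two Moment Identities

Put $\tau=\rho_q+\sigma_q^2$, $c=\sqrt{2/(\pi\tau)}$, and $\kappa=\alpha+(1-\alpha)n_q$. We show that

$$
\mathbf C_{\boldsymbol\theta\mathbf x_q}=c\,\mathbf G^H,\qquad
\mathbf G^H\mathbf C_{\mathbf x_q}=\kappa\,\mathbf G^H. \tag{6}
$$

Since $\mathbf G_1$ is square, A.3 gives $\mathbf G_1\mathbf G_1^H=\rho_q\mathbf I_M$. Hence $\mathbf z=\mathbf G_1\boldsymbol\theta$ has independent $\mathcal{CN}(0,\rho_q)$ entries. Entry $m$ of block $k$ of $\mathbf y$ is $y_{km}=z_m+w_{km}\sim\mathcal{CN}(0,\tau)$, where $w_{km}$ is the corresponding entry of $\mathbf w_q$.

*First identity.* Let $y$ be an entry of $\mathbf y$, and let $\mathbf g^H$ be the corresponding row of $\mathbf G$, so that $\mathrm E[\boldsymbol\theta y^*]=\mathbf g$. Then $\boldsymbol\theta-\mathbf g y/\tau$ and $y$ are uncorrelated and jointly circular Gaussian, hence independent. The real and imaginary parts of $y$ are independent $\mathcal N(0,\tau/2)$ variables, each with mean absolute value $\sqrt{\tau/\pi}$. Therefore

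$$
\mathrm E[\boldsymbol\theta\,\mathcal Q(y)^*]
=\frac{\mathbf g}{\tau}\,\mathrm E[y\,\mathcal Q(y)^*]
=\frac{\mathbf g}{\tau}\cdot\frac{\mathrm E|\operatorname{Re}y|+\mathrm E|\operatorname{Im}y|}{\sqrt2}
=c\,\mathbf g .
$$

This is the first identity, column by column.

*Second identity.* The signs that make up $\mathbf x_q$ have mean zero. Two of them are independent if they have different indices $m$, or if one comes from a real part and the other from an imaginary part.

For $k\ne l$, the variables $\operatorname{Re}y_{km}$ and $\operatorname{Re}y_{lm}$ have correlation coefficient $r$. They are thus distributed as the projections of an isotropic planar Gaussian vector onto two unit vectors at angle $\arccos r$. Their signs differ when the direction of this vector, which is uniform, lies in one of two opposite arcs of length $\arccos r$. This has probability $\alpha/2$, so the product of the signs has mean $1-\alpha$. The imaginary parts behave in the same way.

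Consequently $\mathbf C_{\mathbf x_q}=\mathbf K\otimes\mathbf I_M$, where the $n_q\times n_q$ matrix $\mathbf K$ has $1$ on the diagonal and $1-\alpha$ elsewhere. Every column of $\mathbf K$ sums to $\kappa$, so

$$
\mathbf G^H\mathbf C_{\mathbf x_q}=(\mathbf 1^T\mathbf K)\otimes\mathbf G_1^H=\kappa\,\mathbf G^H. \qquad\blacksquare
$$

## Appendix B: Proof of Theorem 1

Put $a=\rho_an_a$ and $q=\rho_qn_q$, so that $\mathbf H^H\mathbf H=a\mathbf I_M$, $\mathbf G^H\mathbf G=q\mathbf I_M$, and $S=a+\sigma_a^2>0$. Since $1-\alpha=\frac2\pi\arcsin r$, the definition of $D$ reads

$$
D=\kappa-\frac{c^2qa}{S}=\alpha+\frac{2n_q}{\pi}\Big(\arcsin r-\frac{a}{S}\,r\Big). \tag{7}
$$

Thus $D>0$: if $n_q\ge1$, use $\arcsin r>r$ and $a\le S$, and if $n_q=0$, use $\alpha>0$.

For real $s$ and $t$, the estimator $s\mathbf H^H\mathbf x_a+t\mathbf G^H\mathbf x_q$ has error

$$
\mathbf e=(1-as)\boldsymbol\theta-s\mathbf H^H\mathbf w_a-t\mathbf G^H\mathbf x_q .
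$$

The noise $\mathbf w_a$ is independent of $(\boldsymbol\theta,\mathbf x_q)$, so (6) gives

$$
\begin{aligned}
\mathbf C_{\mathbf e\boldsymbol\theta}&=(1-as-cqt)\,\mathbf I_M,\\
\mathbf C_{\mathbf e\mathbf x_a}&=\mathbf C_{\mathbf e\boldsymbol\theta}\mathbf H^H-s\sigma_a^2\mathbf H^H=(1-Ss-cqt)\,\mathbf H^H,\\
\mathbf C_{\mathbf e\mathbf x_q}&=(c-cas-\kappa t)\,\mathbf G^H .
\end{aligned}
$$

By Subsection II-B, this estimator is optimal among all linear estimators if

$$
Ss+cqt=1,\qquad cas+\kappa t=c. \tag{8}
$$

The first equation says that $s=(1-cqt)/S$. By (7), the second then becomes $Dt=c\sigma_a^2/S$. Hence (8) is solved by

$$
t=\frac{c\,\sigma_a^2}{DS},\qquad s=\frac1S-\frac{c^2q\,\sigma_a^2}{DS^2},
$$

which is (3). Finally, (2) and the first equation in (8) give

$$
\mathrm{MSE}=M(1-as-cqt)=M\sigma_a^2s=M\left(1-\frac aS-\frac{c^2q\,\sigma_a^4}{DS^2}\right), \tag{9}
$$

which is (4). $\blacksquare$

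## Appendix C: Proof of Proposition 1

Let $\varepsilon=\mathrm{MSE}/M$. Since $c^2q=2rn_q/\pi$, we have

$$
\lambda:=\kappa-c^2q=\tfrac2\pi\big(\arccos r+n_q(\arcsin r-r)\big)>0 .
$$

By (9), $\varepsilon=\sigma_a^2s=1-as-cqt$. Multiplying the last expression by $c$ and using the second equation in (8) gives $c\varepsilon=\lambda t$. Therefore

$$
1=\varepsilon+as+cqt=\varepsilon\left(1+\frac{a}{\sigma_a^2}+\frac{c^2q}{\lambda}\right),
$$

which is (5). $\blacksquare$

## References

Equation and section numbers in [1] and [5] refer to the arXiv versions.

[1] I. E. Berman and T. Routtenberg, "Resource allocation and dithering of Bayesian parameter estimation using mixed-resolution data," arXiv:2009.08081, 2020.

[2] Y. Li, C. Tao, G. Seco-Granados, A. Mezghani, A. L. Swindlehurst, and L. Liu, "Channel estimation and performance analysis of one-bit massive MIMO systems," arXiv:1609.07427, 2016.

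[3] B. Fesl, M. Koller, and W. Utschick, "On the mean square error optimal estimator in one-bit quantized systems," arXiv:2212.04470, 2022.

[4] M. Ding, I. Atzeni, A. Tölli, and A. L. Swindlehurst, "On optimal MMSE channel estimation for one-bit quantized MIMO systems," arXiv:2404.05536, 2024.

[5] H. Pirzadeh and A. L. Swindlehurst, "Spectral efficiency of mixed-ADC massive MIMO," arXiv:1802.10259, 2018.

[6] I. E. Berman and T. Routtenberg, "Partially linear Bayesian estimation using mixed-resolution data," *IEEE Signal Process. Lett.*, vol. 28, 2021.

[7] Y. Mazor and T. Routtenberg, "Weighted Bayesian Cramér–Rao bound for mixed-resolution parameter estimation," arXiv:2508.20761, 2025.

[8] W. Kruskal, "When are Gauss–Markov and least squares estimators identical? A coordinate-free approach," *Ann. Math. Statist.*, vol. 39, pp. 70–75, 1968.

[9] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT Res. Lab. Electron., Tech. Rep. 216, 1952.

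[10] W. F. Sheppard, "On the application of the theory of error to cases of normal distribution and normal correlation," *Phil. Trans. R. Soc. Lond. A*, vol. 192, pp. 101–167, 1899.

[11] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, pp. 1115–1145, 1995.
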